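# HOW SMALL MUST δ BE? NEARLY MATCHING BOUNDS FOR GENERALIZATION FROM A DRIFT PROFILE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The posterior drift profile of a data law bounds the selection bias of every pure differentially private mechanism. For independent records, the bound extends to $(\epsilon,\delta)$-privacy at an additive cost of $\delta$. We determine, up to logarithmic factors in $\log(1/\delta)$, when the profile alone supports such an extension. Consider laws on $n$ finitely valued records whose entire Hamming profile obeys the bound for product laws, with $n$ large and $(\log n)^3/\sqrt n\le\epsilon\le1/4$. We construct such a law, over a very large alphabet, and a mechanism with $\delta=\exp(-c\epsilon n/\log^3n)$ that overfits a nonlinear query of sensitivity $1/n$ by an absolute constant. Conversely, when $\delta\le\exp(-C\epsilon n\log(1/\epsilon))$, every $(\epsilon,\delta)$-private mechanism with finitely many outputs has error below $4\epsilon$ with high probability on every such law. For fixed $\epsilon$, constant overfitting already occurs with binary records and $\delta=e^{-\Omega_\epsilon(n)}$.

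## 1 INTRODUCTION

A statistic chosen after inspecting a dataset can look better on that dataset than on a fresh one. Differential privacy limits this effect when the records are independent (Dwork et al., 2015; Bassily et al., 2016). Approximate privacy is especially useful because it permits many more adaptive queries than pure privacy. We ask whether good concentration of the data law can replace independence in its guarantee.

Let $X\sim P$ consist of $n$ records, let $d$ be Hamming distance, and put $Q_g=e^gP/\mathbb E_Pe^g$. The manuscript *Posterior drift profiles for adaptive generalization and concentration*, cited below as [PDP], defines

$$\Theta_P(\eta)=\sup_{\mathrm{Lip}(g)\le\eta}W_1(Q_g,P).$$

It proves that pure $\epsilon$-privacy shifts the mean of a query of sensitivity $1/n$ by at most $\Theta_P(\epsilon)/n$, whatever the dependence among the records. Product laws satisfy

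$$\Theta_P(\eta)\le n\tanh(\eta/4)\qquad\text{for all }\eta\ge0.\tag{1}$$

For product laws, Theorem 5 of [PDP] also bounds the expected shift under $(\epsilon,\delta)$-privacy by $\tanh(\epsilon/4)+\delta$. Its proof uses independence directly. The natural strengthening would assume only (1), perhaps with a larger error term in $\delta$. We show that this fails until $\delta$ is almost small enough for group privacy to cover the whole dataset.

### 1.1 Main results and contributions

**A threshold near $\log(1/\delta)=\epsilon n$.** Let $n$ be large and $(\log n)^3/\sqrt n\le\epsilon\le1/4$. Over a sufficiently large finite alphabet, a law satisfying (1) can be overfitted by a constant with $\log(1/\delta)=c\epsilon n/\log^3n$ (Theorem 3). Once $\log(1/\delta)\ge C\epsilon n\log(1/\epsilon)$, the error is below $4\epsilon$ with high probability, for finite record and output spaces of any size (Theorem 1). The worst-case error therefore falls from order one to order $\epsilon$ within a polylogarithmic window.

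**Binary records.** For fixed $\epsilon$ and large $n$, the uniform law on a binary linear code satisfies (1) and permits constant overfitting with $\log(1/\delta)=c\epsilon^7n$ (Theorem 2). Thus no bound on the expected error of the form $C\Theta_P(C\epsilon)/n+n^C\delta^{1/C}$ holds for all laws.

Table 1: Worst-case error for queries of sensitivity $1/n$, in the ranges stated above.

| Data law | Privacy | Error |
|---|---|---|
| Product | any $\delta$ | $\le\tanh(\epsilon/4)+\delta$ in expectation [PDP] |
| Satisfies (1) | $\delta=0$ | $\le\tanh(\epsilon/4)$ in expectation [PDP] |
| Satisfies (1) | $\log(1/\delta)\ge C\epsilon n\log(1/\epsilon)$ | $<4\epsilon$ with high probability |
| Satisfies (1), large alphabet | $\log(1/\delta)\le c\epsilon n/\log^3n$ | $\ge c$ with high probability |
| Satisfies (1), binary, $\epsilon$ fixed | $\log(1/\delta)\le c\epsilon^7n$ | $\ge c$ with high probability |

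**Why the two privacy notions differ.** Concentration is measured in Hamming distance, which allows shortcuts through datasets far from the support. An approximately private mechanism can refuse to answer on those datasets. Our laws are well concentrated when shortcuts are allowed, but paths that stay near the support are much longer. Appendix C compares this with earlier counterexamples.

## 2 LAWS WITH THE PRODUCT PROFILE BOUND

All alphabets and output spaces are finite, and $c,C$ denote positive absolute constants. Let $\mathcal P_n$ be the class of laws on spaces $\Sigma^n$ that satisfy (1).

A mechanism with output laws $\mathcal K_x$ is $(\epsilon,\delta)$-DP if $\mathcal K_x(E)\le e^\epsilon\mathcal K_{x'}(E)+\delta$ for all events $E$ and all neighbors $x,x'\in\Sigma^n$, including those outside the support. Its output $\Pi$ selects a query $f_\Pi$ that is $1/n$-Lipschitz on $\Sigma^n$. The *error* is $f_\Pi(X)-\mu_\Pi$, where $\mu_\pi=\mathbb E_Pf_\pi$.

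**Proposition 1 (Profile and concentration).**

*(a) If $P\in\mathcal P_n$, then for 1-Lipschitz $f$, $t\ge0$, and nonempty sets $A,A'$,*

$$P[f-\mathbb Ef\ge t]\le e^{-2t^2/n},\qquad P(A)P(A')\le e^{-d(A,A')^2/n}.\tag{2}$$

*(b) Suppose a law on at most $2N$ records satisfies, for some $A_0\ge1$,*

$$\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le A_0N\lambda^2\qquad(\lambda\ge0)\tag{3}$$

*for every $f$ that is 1-Lipschitz on its support. Appending constant records to reach any length $n\ge20A_0N$ gives a law in $\mathcal P_n$.*

*Proof.* Theorem 2 of [PDP] gives $\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\int_0^\lambda\Theta_P(u)\,du\le n\lambda^2/8$. Apply Chernoff's bound to $f$, and to $d(X',A)-d(X,A)$ for independent copies $X,X'$. This proves (a).

For (b), center $f$ and an $\eta$-Lipschitz score $g$ under $P$. Jensen's inequality gives

$$\eta\,\mathbb E_{Q_g}f\le\log\mathbb E_Pe^{g+\eta f}-\log\mathbb E_Pe^g\le4A_0N\eta^2.$$

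By duality and the diameter bound, $\Theta_P(\eta)\le\min(4A_0N\eta,2N)\le n\min(\eta,1)/5\le n\tanh(\eta/4)$. □

## 3 GENERALIZATION WHEN δ IS VERY SMALL

Applying group privacy to all $n$ records and then using (2) gives error $O(\sqrt\epsilon)$ when $\delta$ is well below $e^{-\epsilon n}$. The next theorem recovers the linear dependence on $\epsilon$.

**Theorem 1 (Upper bound).** *For $P\in\mathcal P_n$, every $(\epsilon,\delta)$-DP mechanism, and every integer $1\le r\le n$,*

$$\mathbb P\Big[f_\Pi(X)-\mu_\Pi\ge\frac{r+\sqrt n}{n}\Big]\le68\,e^{2\epsilon r-r^2/n}+2\binom nr re^{\epsilon r}\delta.\tag{4}$$

*In particular, if $2/\sqrt n\le\epsilon\le1/4$ and $\log(1/\delta)\ge C\epsilon n\log(1/\epsilon)$, the error reaches $4\epsilon$ with probability at most $69e^{-3\epsilon^2n}$. The same bounds apply to its negative.*

*Proof.* Group privacy at distance $r$ has parameters $(\epsilon r,\delta_r)$ with $\delta_r=re^{\epsilon r}\delta$. Put $\zeta=\binom nr\delta_r$. We may assume $\zeta\le1$.

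Let $x^T$ be $x$ with the records in $T$ replaced by a fixed symbol. Call $(x,\pi)$ *regular* if $\mathcal K_x(\pi)\le2e^{\epsilon r}\mathcal K_{x^T}(\pi)$ for every $T$ of size $r$. For one $T$, the violating outputs form a set $E$ with $\mathcal K_x(E)\le\mathcal K_x(E)/2+\delta_r$. Irregular pairs therefore have probability at most $2\zeta$.

Set $w_\pi(x)=\mathcal K_x(\pi)$ if the pair is regular and has error at least $(r+\sqrt n)/n$, and set $w_\pi(x)=0$ otherwise. It remains to bound $p=\mathbb E\sum_\pi w_\pi(X)$. If $d(x,y)\le r$, then $x^T=y^T$ for some $T$ of size $r$. Hence, for every $y$,

$$\sum_\pi\max_{x:\,d(x,y)\le r}w_\pi(x)\le2e^{\epsilon r}\sum_\pi\Big[e^{\epsilon r}\mathcal K_y(\pi)+\sum_T\big(\mathcal K_{y^T}(\pi)-e^{\epsilon r}\mathcal K_y(\pi)\big)_+\Big]\le4e^{2\epsilon r}.$$

Draw independent uniform thresholds $U_\pi\in(0,1)$. Let $A_\pi=\{x:w_\pi(x)>U_\pi\}$, and let $A_\pi^r$ be its $r$-neighborhood. Since $\sum_\pi w_\pi\le1$,

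$$\mathbb E_UP\Big(\bigcup_\pi A_\pi\Big)\ge\frac p2,\qquad\mathbb E_U\sum_\pi P(A_\pi^r)\le4e^{2\epsilon r}.$$

On $A_\pi^r$ we have $f_\pi-\mu_\pi\ge n^{-1/2}$, so $P(A_\pi^r)\le e^{-2}<1/4$. Greedily divide the outputs into at most $1+4\sum_\pi P(A_\pi^r)$ groups, each with total neighborhood probability at most $1/2$. By (2), the union of the sets $A_\pi$ in one group has probability at most $2e^{-r^2/n}$. Thus $p\le4(1+16e^{2\epsilon r})e^{-r^2/n}$, which proves (4).

For the last assertion, take $r=\lceil3\epsilon n\rceil$ and use $\binom nr\le(en/r)^r$. □

## 4 TOOLS FOR THE LOWER BOUNDS

### 4.1 Storing an expanding group in the records

All vector spaces are finite-dimensional over $\mathbb F_2$. Consider a bipartite multigraph with $N$ *generators* of degree $\Delta$ and $N/2$ *relations* of degree $2\Delta$. Its adjacency matrix defines a map $G:\mathbb F_2^{N/2}\to\mathbb F_2^N$. Put $\Gamma_N=\mathbb F_2^N/\operatorname{im}G$, and let $g_i$ be the class of the $i$th unit vector.

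**Lemma 1 (Sparse presentations).** *There are constants $\Delta$ and $\alpha\in(0,1)$ such that, for every large even $N$, the graph can be chosen with two properties:*

*(a) Every nonzero linear functional on $\Gamma_N$ is nonzero on at least $\alpha N$ generators.*

*(b) Hamming weights satisfy $|Gz|\ge\alpha|z|$ for all $z$. In particular, $\dim\Gamma_N=N/2$.*

*Proof idea (full proof in Appendix A).* Take a random graph. Unique neighbors handle small supports, and a first-moment calculation handles large $z$.

For a space $U$ and $\omega\in\Gamma_N\otimes U$, let $|\omega|$ be the least size of a set $S$ with $\omega\in\operatorname{span}(g_S)\otimes U$. For $U=\mathbb F_2$, this is the word norm on $\Gamma_N$.

For a density $\rho$ relative to a uniform law, write $\chi^2(\rho)=\mathbb E(\rho-1)^2$. Let $\rho*V$ be the density after adding an independent uniform element of a subspace $V$. Suppose $V$ is random and each nonzero functional vanishes on it with probability at most $\sigma$. Parseval's identity gives

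$$\mathbb E_V\,\chi^2(\rho*V)\le\sigma\,\chi^2(\rho).\tag{5}$$

**Lemma 2 (Concentration in the group).** *There are absolute $c_0,C_0>0$ such that every 1-Lipschitz $f$ on $(\Gamma_N\otimes U)^j$, with the sum of the norms and the uniform law, satisfies*

$$\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le C_0j\lambda^2\qquad(|\lambda|\le c_0).$$

*Proof.* Let $j=1$, and consider two sets of probabilities $a,b$ at distance greater than an integer $J$. Smooth the uniform law on the first by $\operatorname{span}(g_S)\otimes U$, where $S$ consists of $J$ independent uniform generators. The result vanishes on the second set. Lemma 1(a) and (5) give $b\le e^{-\alpha J}/a$. Lipschitz functions therefore have exponential tails about their medians with absolute constants, which gives the claim. For general $j$, integrate one factor at a time. □

A *layout* assigns to each generator $i$ a nonempty set $B_i$ of records. A *store* is an array of entries $s_{i,r}\in U$, for $r\in B_i$, with $s_{i,r}$ kept in record $r$. Its *value* is $\sum_{i,r}g_i\otimes s_{i,r}$. The changes of value obtainable by editing a set $T$ of records are exactly the elements of

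$$\operatorname{span}\{g_i:B_i\cap T\ne\emptyset\}\otimes U.\tag{6}$$

A layout is *plain* if the $B_i$ are distinct singletons. In that case, the arrays of value zero are spanned by arrays supported on the at most $2\Delta$ records of one relation.

Both constructions draw a uniform vector $\omega$ and fill the records with stores whose values are linear functions of $\omega$ and jointly determine it. Given $\omega$, the stores are independent and uniform subject to their values. The resulting law is uniform on a linear space $\mathcal C$. Let $\|\xi\|$ be the least number of nonzero records in a member of $\mathcal C$ with $\omega=\xi$.

In both constructions, the subspace $\{\omega=0\}$ is a sum of at most $2N$ subspaces, each supported on at most $2\Delta$ records. Its uniform law is the law of a sum of independent uniform elements of these subspaces. For 1-Lipschitz $f$, McDiarmid's moment bound (McDiarmid, 1989) therefore gives

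$$\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\Delta^2N\lambda^2+\log\mathbb Ee^{\lambda(\bar f-\mathbb E\bar f)},\qquad\bar f(\omega)=\mathbb E[f\mid\omega].\tag{7}$$

Translation within $\mathcal C$ shows that $\bar f$ is 1-Lipschitz for $\|\cdot\|$.

### 4.2 A mechanism that works near the support

Let $P$ have support $\mathcal C\subseteq\Sigma^n$. Let $\mathsf G$ have dimension $N/2$ and carry the word norm of $N\le n$ generators, with $N$ large. For each *color* $h$ in a finite set, suppose we have a 1-Lipschitz map $\gamma_h:\Sigma^n\to\mathsf G$ whose value is uniform under $P$. Suppose also that certain sets of at most $R$ records are designated *$h$-light*, where $R\ge1$ is an integer.

**Lemma 3 (Private release).** *Assume the following.*

*(i) Each set of at most $R$ records is $h$-light for all but a $\delta_0$ fraction of the colors.*

*(ii) Let $y_0,\dots,y_j\in\mathcal C$ with $j\le R+1$ and $d(y_0,y_j)\le3R$. If each consecutive pair differs only within a union of two $h$-light sets, then*

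$$|\gamma_h(y_0)-\gamma_h(y_j)|\le\epsilon\,d(y_0,y_j)/1800.$$

*Then an $(\epsilon,\max\{\delta_0,e^{-\epsilon R/6}\})$-DP mechanism selects a $[0,1]$-valued query whose error is at least $N/(20n)$ with probability at least $1-e^{-\epsilon R/6}-e^{-N/2}$.*

*Proof.* **Step 1: distances near the support.** Join neighboring datasets if both agree with a common *reference* $y\in\mathcal C$ outside a common $h$-light set. Let $d_h$ be the path distance in this graph, possibly infinite. We claim that

$$100\,|\gamma_h(y)-\gamma_h(y')|\le(\epsilon/3)\,d_h(y,y')\qquad(y,y'\in\mathcal C).\tag{8}$$

For a path of length $J$, let $y_1,\dots,y_J$ be the references of its edges. Put $y_0=y$ and $y_{J+1}=y'$. Consecutive terms differ within two light sets, and $d(y_i,y_{i'})\le2R+|i-i'|$.

If $J\le R$, then (ii) gives (8) directly. Otherwise, cut the sequence into at most $2J/R$ pieces of at most $R$ steps. By (ii), each piece changes $\gamma_h$ by at most $\epsilon R/600$. Summing proves (8).

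**Step 2: the mechanism.** For $v\in\mathsf G$, define

$$u_h(x,v)=\min\Big\{100N,\ \min_{y\in\mathcal C}\big[(\epsilon/3)\,d_h(x,y)+100\,|v-\gamma_h(y)|\big]\Big\}.$$

This changes by at most $\epsilon/3$ across an edge of the graph. By (8), it equals $100|v-\gamma_h(x)|$ for $x\in\mathcal C$.

On input $x$, draw Laplace noise $Z$ of scale $3/\epsilon$. If $d(x,\mathcal C)+Z\ge R/2$, output $\perp$, which selects a constant query. Otherwise, draw a uniform color $h$, draw $v$ with probability proportional to $e^{-u_h(x,v)}$, and output $(h,v)$.

**Step 3: privacy.** Fix neighbors $x,x'$. The probability of either outcome of the noisy test changes by a factor of at most $e^{\epsilon/3}$. If $d(x,\mathcal C)\ge R$, outputs other than $\perp$ have total probability at most $e^{-\epsilon R/6}$ under $x$.

If $d(x,\mathcal C)<R$, both datasets agree with one member of $\mathcal C$ outside one set of at most $R$ records. By (i), they are joined for all but a $\delta_0$ fraction of the colors. For those colors, the probability of each $v$ changes by a factor of at most $e^{2\epsilon/3}$. The privacy inequality follows in both cases.

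**Step 4: overfitting.** Let $(h,v)$ select $f_{h,v}(x)=1-|\gamma_h(x)-v|/n$. For $x\in\mathcal C$, the test fails with probability at most $e^{-\epsilon R/6}$. The event $|v-\gamma_h(x)|>N/100$ has probability at most $2^{N/2}e^{-N}\le e^{-N/2}$.

A ball of radius $N/10$ in $\mathsf G$ has at most $2^{0.47N}$ elements. For fresh data and fixed $(h,v)$, the expected distance from $v$ is thus at least $(1-2^{-0.03N})N/10$. This exceeds $N/100+N/20$. □

## 5 OVERFITTING UNDER THE PRODUCT PROFILE BOUND

In each construction, $q$ is the smallest power of two above $C/\epsilon$, for a large absolute $C$. We prove (3) with an absolute $A_0$, take $N$ to be the largest admissible integer at most $n/(20A_0)$, and pad using Proposition 1(b). Thus $N/n$ is bounded below by an absolute constant.

### 5.1 Binary records

**Theorem 2 (Binary lower bound).** *For every $\epsilon\in(0,1/4]$ and all $n\ge n_0(\epsilon)$, some $P\in\mathcal P_n$ is uniform on a binary linear code and has the following property. An $(\epsilon,e^{-c\epsilon^7n})$-DP mechanism selects a $[0,1]$-valued query whose error is at least $c$ with probability $1-o(1)$.*

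*Proof.* **Construction.** Let $N$ be a multiple of $q^4$, put $b=N/q^2$, and draw $\omega=(\omega_1,\dots,\omega_b)$ uniformly from $\mathsf G=(\Gamma_{q^2})^b$. Give each symbol eight slots, and assign each slot to one of $b/q^2$ checks.

We choose the assignment so that any $j\le2^{-18}b/q^4$ symbols reach at least $6j$ checks. For an independent uniform assignment, the failure probability at size $j$ is at most

$$\binom bj2^{8j}(8jq^2/b)^{2j}\le(e/16)^j.$$

These bounds sum to less than one, so such an assignment exists.

The value of a check is the sum of its assigned symbols, with multiplicity. Store every symbol once and every check value $q$ times, using plain stores on disjoint binary records. This uses $N+N/q$ records.

**Privacy.** Use one color, let $\gamma$ read the symbol stores, and call every set of at most $R=\lfloor2^{-20}N/q^6\rfloor$ records light. If $y,y'\in\mathcal C$ are within distance $3R$, then $\xi=\gamma(y)-\gamma(y')$ has at most $3R$ nonzero symbols.

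List their slots in decreasing order of $|\xi_i|$, symbol by symbol, and give each slot the weight $|\xi_i|$. Among the first $j$ symbols, at most $2j$ slots revisit a check. Summation by parts shows that revisiting slots have total weight at most $2|\xi|$. First visits therefore have weight at least $6|\xi|$.

By the triangle inequality, the changes in the check values have total norm at least $4|\xi|$. Hence $d(y,y')\ge4q|\xi|$, and Lemma 3 applies with $\delta_0=0$.

**Concentration.** The function $\bar f$ in (7) is $9q$-Lipschitz on $\mathsf G$. For $\lambda\le c_0/(9q)$, Lemma 2 bounds its log-moment generating function by $C_0b(9q\lambda)^2=81C_0N\lambda^2$.

For larger $\lambda$, extend $f$ to a 1-Lipschitz function on the cube. Setting all check records to zero changes it by at most $N/q$. The other $N$ records are independent fair bits, so

$$\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le N\lambda^2/8+2\lambda N/q\le CN\lambda^2.$$

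This proves (3). □

### 5.2 Nearly optimal dependence on ε

The preceding construction keeps its checks in $O(\epsilon n)$ records, so editing that many records defeats them. To tolerate almost linearly many edits, we superpose exponentially many independent systems. Each has a small *key* whose replacement provides a shortcut. Any fixed set of edits leaves almost every key mostly intact.

**Theorem 3 (Nearly optimal lower bound).** *For all sufficiently large $n$ and all $(\log n)^3/\sqrt n\le\epsilon\le1/4$, there is a law $P\in\mathcal P_n$ over a finite alphabet with the following property. An $(\epsilon,\delta)$-DP mechanism with*

$$\delta=\exp(-c\epsilon n/\log^3n)$$

*selects a $[0,1]$-valued query whose error is at least $c$ with probability $1-o(1)$.*

The proof occupies the rest of Section 5. Let $N$ be even and $k=\lceil\log_2N\rceil+1$. Let $M=2^L$ be the largest power of two at most $N/k^2$. Set

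$$m=M/q,\qquad R=\lfloor M/(3k)\rfloor,\qquad\Gamma=\Gamma_N,\qquad\Lambda=\Gamma_m,\qquad W=\Lambda^{\otimes k}.$$

**Routed layouts.** Identify the *host* $\{0,\dots,L\}\times\{0,1\}^L$ with a subset of the first $N$ records. Join $(l,u)$ to $(l+1,u')$ when $u'$ is obtained by deleting the first bit of $u$ and appending a bit. There are $2LM\le N$ edges. Records at level $0$ are *inputs*, and records at level $L$ are *outputs*. The route from input $u$ to output $v$ follows the successive length-$L$ windows of the string $uv$.

A *placement* $p$ sends generators to inputs and relations to outputs. Its layout takes $B_i$ to be the union of the routes from $p(i)$ to the outputs of the relations adjacent to $i$. A set $T$ *touches* $i$ if it meets $B_i$.

For such a layout, arrays of value zero are spanned by arrays supported on single host edges. Indeed, each $B_i$ is connected, so transfers along edges produce every array with $\sum_rs_{i,r}=0$ for all $i$. Each relation can then be added within its own output record. Grouping by host edges justifies (7), however many routed stores we superpose.

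The colors are all placements for $\Lambda$ that are injective on generators. Their number $H$ satisfies

$$\log H\le\tfrac32m\log M\le2N/(qk).\tag{9}$$

A set of at most $R$ records is $h$-light if it touches at most $m/16$ generators under $h$.

**Lemma 4 (Layouts and projections).** *For large $n$, the following hold.*

*(a) Every set of at most $R$ records is $h$-light for all but an $e^{-m}$ fraction of the colors.*

*(b) There are placements $p_1,\dots,p_q$ for $\Gamma$ with the following property. If $|T|\le M/k$ and, for every $a$, the element $\gamma\in\Gamma$ lies in the span of the generators touched by $T$ under $p_a$, then $|\gamma|\le C_1|T|/q$. Here $C_1$ is absolute.*

*(c) There is an isomorphism $(\psi_1,\dots,\psi_q):W\to W_1\oplus\dots\oplus W_q$ such that each $\psi_a$ is injective on every sum of at most $N$ spaces of the form $U^{\otimes k}$, with each $U$ spanned by at most $m/8$ generators of $\Lambda$.*

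*Proof idea (full proof in Appendix B).* A random route meets $T$ with probability at most $|T|/M$. This gives (a), and it gives (b) after counting the representatives of $\gamma$. A random isomorphism satisfies (c), since the specified subspaces have small dimension.

**The data law.** Fix a nonzero functional $\varphi$ on $W$ that factors through $\psi_1$. Let $\psi_a$ and $\varphi$ act on the second factor of $\Gamma\otimes W$. For each color, draw an independent uniform $\omega_h\in\Gamma\otimes W$ and create three kinds of stores.

1. There are $k$ *key stores* with layout $h$ and value $\omega_h$. The $l$th uses the generators of the $l$th factor $\Lambda$. The remaining tensor factors form its coefficient space.
2. There are $q$ *check stores*. The $a$th has layout $p_a$ and value $\psi_a\omega_h\in\Gamma\otimes W_a$.
3. There is one *payload store*, with plain layout $B_i=\{i\}$ and value $\varphi\omega_h\in\Gamma$.

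Take $\Sigma$ large enough to hold all entries in any record. Let $\gamma_h(x)$ be the value of the payload store of color $h$. This map is 1-Lipschitz, and its value is uniform under $P$.

### 5.3 The private mechanism

Lemma 4(a) gives condition (i) of Lemma 3. To check (ii), suppose two members of $\mathcal C$ differ within a union of two $h$-light sets. The touched generators, of which there are at most $m/8$, span a space $U\subseteq\Lambda$.

By (6), the $l$th key store confines the change in $\omega_h$ to the tensor product with $U$ in position $l$. The intersection of these $k$ spaces is $\Gamma\otimes U^{\otimes k}$. Along a sequence $y_0,\dots,y_j$ as in (ii), the total change $\xi$ therefore lies in $\Gamma\otimes V$, where $V$ is a sum covered by Lemma 4(c).

Since $\psi_a$ is injective on $V$, some functional $\varphi_a$ on $W_a$ satisfies $\varphi=\varphi_a\psi_a$ on $V$. Let $T$ be the set of records where $y_0$ and $y_j$ differ. Applying (6) to the $a$th check store shows that

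$$\gamma_h(y_0)-\gamma_h(y_j)=\varphi_a\psi_a\xi$$

lies in the span of the generators touched by $T$ under $p_a$. This holds for every $a$, and $|T|\le3R\le M/k$. By Lemma 4(b), its norm is at most $C_1|T|/q\le\epsilon|T|/1800$.

Lemma 3 now supplies the mechanism, because $\min(m,\epsilon R/6)\ge c\epsilon n/\log^3n$.

### 5.4 The profile bound

There are two inexpensive ways to change $\omega=(\omega_h)_h$.

**Changing one color.** For $\xi\in\Gamma\otimes W$, put $|\xi|_*=\sum_a|\psi_a\xi|$. Adding $\xi$ to one color costs at most

$$m+2|\xi|_*\tag{10}$$

records. The keys can be rewritten at that color's $m$ inputs. The checks cost at most $|\xi|_*$, and the payload costs at most $|\psi_1\xi|$.

Because $\psi$ is an isomorphism, Lemma 2 applies to $|\cdot|_*$ with $q$ factors. Together with the entropy variational formula and duality, it shows that any law $\nu$ on $\Gamma\otimes W$ can be coupled to the uniform law at expected $|\cdot|_*$-distance at most

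$$C\big(q+D_{\mathrm{KL}}(\nu\,\|\,\mathrm{unif})\big).\tag{11}$$

**Changing all colors.** Choose a list $S$ of $J$ independent uniform generators of $\Gamma$. Independently choose $k$ lists $T_1,\dots,T_k$, each of $qJ$ independent uniform inputs. Let $U_{h,l}\subseteq\Lambda$ be spanned by the generators that $h$ places in $T_l$, and put

$$V_h=\operatorname{span}(g_S)\otimes U_{h,1}\otimes\dots\otimes U_{h,k}.$$

Adding arbitrary elements of $V_h$ to all colors simultaneously costs at most

$$(1+q+kq)J\le3qkJ,\tag{12}$$

since only the records in $S$, $p_a(S)$, and $T_l$ need editing.

A nonzero functional on $\Gamma\otimes W$ vanishes on $V_h$ with probability at most

$$(k+1)e^{-\alpha J}.\tag{13}$$

To see this, view it as a multilinear form and restrict one factor at a time. If it is still nonzero, fix the other arguments to obtain a nonzero functional on the next factor. By Lemma 1(a), that functional survives except with probability $e^{-\alpha J}$. For a factor $\Lambda$, we use that $\alpha m$ generators occupy an $\alpha/q$ fraction of the inputs.

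**Lemma 5 (Gaussian enlargement).** *If $A,A'\subseteq(\Gamma\otimes W)^H$ have uniform probabilities at least $e^{-K}$ and $1/2$, where $K\ge1$, then their $\|\cdot\|$-distance is at most $C\sqrt{NK}$.*

*Proof.* The diameter is at most $N$, so assume $K\le N$. Put $\kappa=\sqrt{NK}/(qk)$. For large $n$, the lower bound on $\epsilon$ gives $\kappa\ge\log n\ge2$ and $q\le N/(qk)$.

Draw $\omega$ uniformly from $A$ and order the colors. Let $\rho_h$ be the conditional density of $\omega_h$ given the earlier colors. Below, integrals are against the uniform law on $\Gamma\otimes W$. With $\Phi(t)=t\log t-t+1$, the conditional relative entropy is $K_h=\int\Phi(\rho_h)$. The chain rule gives $\sum_h\mathbb EK_h\le K$.

**Step 1: remove large conditional densities.** Call a value of $\omega_h$ *heavy* if $\rho_h(\omega_h)>e^\kappa$. Given the earlier colors, let $b_h$ be the probability of a heavy value, and let $\nu_h$ be the law conditioned on being heavy. Since $\Phi(t)\ge\frac12t\log t$ for $t\ge e^2$,

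$$b_h\le\frac{2K_h}{\kappa},\qquad b_hD_{\mathrm{KL}}(\nu_h\,\|\,\mathrm{unif})\le2K_h+b_h\log\frac1{b_h}\le2K_h+b_h\log H+\frac1H.$$

Replace each heavy value by a uniform one, using coupling (11) with fresh randomness. Call the result $\omega'$. By (9) and (10),

$$\mathbb E\|\omega-\omega'\|\le C\Big[K+1+(m+q+\log H)\frac K\kappa\Big]\le C\sqrt{NK}.$$

Given the earlier coordinates of both $\omega$ and $\omega'$, the density of $\omega'_h$ is $\rho'_h=\rho_h\mathbf 1_{\{\rho_h\le e^\kappa\}}+b_h$. We have $(t-1)^2\le2e^\kappa\Phi(t)$ for $t\le e^\kappa$, and $1\le\Phi(t)$ for $t>e^\kappa$. Therefore

$$\chi^2(\rho'_h)\le\int\big(\rho_h\mathbf 1_{\{\rho_h\le e^\kappa\}}-1\big)^2\le2e^\kappa K_h.$$

**Step 2: smooth all colors together.** Choose the lists above independently, with

$$J=\big\lceil\alpha^{-1}\big(\kappa+\log(16(k+1)K)\big)\big\rceil\le C\kappa.$$

Add independent uniform elements of $V_h$ to the coordinates of $\omega'$, obtaining $\omega''$. By (12), this costs at most $C\sqrt{NK}$.

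For fixed lists, the chain rule, convexity, and $D_{\mathrm{KL}}\le\chi^2$ give

$$D_{\mathrm{KL}}(\mathcal L(\omega'')\,\|\,\mathrm{unif})\le\sum_h\mathbb E\,\chi^2(\rho'_h*V_h).$$

By (5) and (13), the average of the right side over the lists is at most $2(k+1)Ke^{\kappa-\alpha J}\le1/8$. Fix lists attaining this bound. Pinsker's inequality gives $\mathbb P(\omega''\in A')\ge1/4$. The distance between $A$ and $A'$ is consequently at most $4\,\mathbb E\|\omega-\omega''\|\le C\sqrt{NK}$. □

Apply Lemma 5 to level sets of $\bar f$. For every $K\ge1$, its deviation from a median exceeds $C\sqrt{NK}$ with probability at most $2e^{-K}$. Hence $\log\mathbb Ee^{\lambda(\bar f-\mathbb E\bar f)}\le CN\lambda^2$. Equation (7) gives (3), completing the proof of Theorem 3. □

## 6 CONCLUSION

For pure privacy, the profile bound (1) gives dependent data the same guarantee as independent data. For approximate privacy, in the range of Theorem 3, it does so up to constants only when $\log(1/\delta)$ reaches $\epsilon n$, within logarithmic factors. An extension of Theorem 5 of [PDP] to the usual values of $\delta$ therefore needs an assumption beyond this profile bound.

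Our lower bounds use nonlinear queries, and we make no efficiency claim for the mechanisms. We do not determine the logarithmic factors, the optimal power of $\epsilon$ for binary records, or the threshold for statistical queries.

## REFERENCES

[PDP] Anonymous. Posterior drift profiles for adaptive generalization and concentration. Manuscript under review.

N. Alon and V. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. *J. Combin. Theory B*, 38, 1985.

R. Bassily and Y. Freund. Typical stability. arXiv:1604.03336, 2016.

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton*, 2008.

C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. Preprint, 2018.

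A. De. Lower bounds in differential privacy. *TCC*, 2012.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.

R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 334, 2006.

A. Kontorovich, M. Sadigurschi, and U. Stemmer. Adaptive data analysis with correlated observations. *ICML*, 2022.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

E. Rapoport, E. Cohen, and U. Stemmer. Tight bounds for answering adaptively chosen concentrated queries. Preprint, 2025.

R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*, 2016.

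M. Sipser and D. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 42, 1996.

L. Valiant. A scheme for fast parallel communication. *SIAM J. Comput.*, 11, 1982.

## A SPARSE PRESENTATIONS

We prove Lemma 1. Fix a large odd $\Delta$. Take the union of $\Delta$ independent uniform two-to-one maps from generators to relations.

**Step 1: small supports.** Fix $j\le N/\Delta^2$ vertices on one side, of degree $D'\in\{\Delta,2\Delta\}$, and expose their edges. Each edge reaches an earlier endpoint with conditional probability at most $4\Delta j/N$. The probability that some such set has at least $D'j/4$ repeats is at most

$$\binom Nj2^{D'j}(4\Delta j/N)^{D'j/4}\le\big[64e\Delta\,(64/\Delta)^{\Delta/4-1}\big]^j\le10^{-j}.$$

Thus, with probability at least $7/9$, every such set on either side has at least $\Delta j/2$ neighbors joined to it by exactly one edge.

Functionals on $\Gamma_N$ are the vectors in $\ker G^\top$, whose supports have no such neighbors. This proves (a) for $\alpha\le\Delta^{-2}$. It also proves (b) when $|z|\le N/\Delta^2$.

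**Step 2: large supports.** Let $\zeta=2|z|/N\ge2/\Delta^2$, and put $s=\min(\zeta\Delta,1)\ge2/\Delta$. The vector $Gz$ is a sum of $\Delta$ independent uniform vectors of weight $\zeta N$. Each has density at most $N+1$ relative to independent Bernoulli$(\zeta)$ bits.

In the Bernoulli model, a coordinate of the sum is zero with probability

$$\frac{1+(1-2\zeta)^\Delta}{2}\le\frac{1+e^{-2\zeta\Delta}}2\le e^{-s/2}.$$

Write $\mathsf h$ for binary entropy in nats. For large $\Delta$, we have $\mathsf h(\zeta)\le\min\{\zeta\log(e/\zeta),\log2\}\le0.7s$. The expected number of $z$ of this weight with $|Gz|\le\alpha N$ is therefore at most

$$(N+1)^\Delta\exp\big(N[\mathsf h(\alpha)-(0.3-\alpha)s/2]\big).$$

For a small constant $\alpha$, the sum over all weights tends to zero. This completes (b). □

## B RANDOM LAYOUTS AND PROJECTIONS

We prove Lemma 4. Put $D=2\Delta^2$. For a fixed set $T$, put $\theta=2\Delta|T|/M$. Throughout, $\theta\le2\Delta/k=o(1)$.

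For independent uniform endpoints, each vertex of a route is uniform in its level. A generator is therefore touched with probability at most $\theta/2$. Any set $S$ of generators contains at least $|S|/D$ with pairwise disjoint sets of adjacent relations. Hence

$$\mathbb P(\text{all generators in }S\text{ are touched})\le\theta^{|S|/D}.\tag{14}$$

This also holds for a uniform color. Since $m\le M/2$, requiring distinct inputs increases the joint density of $j$ inputs by at most $2^j$.

**Proof of (a).** By (14), the exceptional fraction is at most $2^m\theta^{m/(16D)}\le e^{-m}$ for large $n$.

**Proof of (b).** Choose the placements independently and uniformly. Fix $\gamma$ of norm $j\ge1$ and a representative $w\in\mathbb F_2^N$ of weight $j$. If $\gamma$ lies in the touched span for one placement, some $w+Gz$ is supported on touched generators.

Call two relations adjacent if they share a generator. Delete each component of $\operatorname{supp}z$ that has no neighbor in $\operatorname{supp}w$. Distinct components have disjoint generator neighborhoods, so this only shrinks $\operatorname{supp}(w+Gz)$.

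There are at most $2^{D(i+j)}$ remaining choices of $z$ with weight $i$. Indeed, exploring from the neighbors of $\operatorname{supp}w$ determines $z$ after at most $\Delta j+Di$ membership tests. Minimality of $w$ and Lemma 1(b) give

$$|w+Gz|\ge\max(j,\alpha i-j)\ge\alpha(i+j)/3.$$

For large $n$, the probability that $\gamma$ lies in the touched span is thus at most

$$\sum_{i\ge0}\big(2^D\theta^{\alpha/(3D)}\big)^{i+j}\le\theta^{c_1j},\qquad c_1=\frac{\alpha}{6D}.$$

The probability that this occurs for all $q$ placements is at most $\theta^{c_1qj}$.

It suffices to consider subsets $T$ of the host with $1\le t=|T|\le M/k$. Put $x=t/(kM)\le k^{-2}$ and $C_1=32/c_1$. For large $n$, we have $\theta\le2\Delta\sqrt x\le x^{1/4}$, and there are at most $(e/x)^t\le x^{-2t}$ choices of $T$.

Let $j>C_1t/q$. Since $N/t\le2k/x\le2x^{-3/2}$, there are at most $(eqN/t)^j\le(qx^{-2})^j$ elements of norm $j$. When $q$ exceeds an absolute constant, each of these two counts is at most $x^{-c_1qj/16}$. The total failure probability is at most

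$$\sum_t\sum_{j>C_1t/q}x^{c_1qj/8}\le\sum_{t\ge1}2k^{-8t}<1.$$

**Proof of (c).** Give each $W_a$ dimension $b=(m/2)^k/q$. This is an integer because $m$ and $q$ are powers of two. Choose a uniformly random isomorphism.

There are at most $2^{mN}$ sums of the specified form. Since $4^k\ge4N^2$ and $q\le N$, each has dimension at most $N(m/8)^k\le b/4$. A fixed nonzero vector belongs to $\ker\psi_a$ with probability at most $2^{-b}$. The failure probability is therefore at most $q\,2^{mN+b/4-b}<1$ for large $n$. □

## C COMPARISON WITH PRIOR WORK

**Approximate privacy on dependent data.** The closest counterexamples are those of De (2012) and Rogers et al. (2016). They use error-correcting codes to show that approximately private mechanisms can reveal a linear amount of information about non-product data. They do not impose concentration of all Lipschitz statistics.

That requirement sharply limits the direct approach of releasing a well-separated codeword. If the uniform law on a code of minimum distance $R$ satisfies (1), split the code into two parts of probability at least $1/3$. Then (2) gives $R\le1.5\sqrt n$, so this approach reaches only $\log(1/\delta)$ of order $\epsilon\sqrt n$. Theorem 3 reaches $\epsilon n/\log^3n$ under the same hypothesis, and Theorem 1 shows that only logarithmic improvements remain.

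**Other models of dependence.** Kontorovich et al. (2022) prove generalization with an additive penalty for Gibbs dependence, which is a condition on conditional laws. Bassily and Freund (2016) assume concentration of the queries and use a different stability notion. Rapoport et al. (2025) prove limits on the number of answerable queries in that model. Here all Lipschitz queries concentrate, and the quantity being determined is the admissible $\delta$.

**Ingredients.** Lemma 1 is a variant of the random low-density code and unique-neighbor arguments of Gallager (1963) and Sipser and Spielman (1996). Khot and Naor (2006) study the geometry of quotients of the cube by codes. Lemma 2 is an instance of concentration from a spectral gap (Alon and Milman, 1985).

Lemma 3 combines propose-test-release (Dwork and Lei, 2009), the exponential mechanism (McSherry and Talwar, 2007), and Lipschitz extension of private mechanisms (Borgs et al., 2018), applied here in a path metric near the support. The weighted expansion step in Theorem 2 follows Berinde et al. (2008). Randomized routing in networks of logarithmic depth goes back to Valiant (1982).
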